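# Optimal Absolute Loss Bounds for Prediction with Directional Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line prediction with the absolute loss when a deterministic learner is told only whether each prediction was too high or too low, and no function in the comparison class $F$ need fit the data. Let $L$ be the loss of the best function in $F$. For every pointwise bounded $F$, we show that the least $B$ for which a loss of $(1+\epsilon)L+B$ can be guaranteed is asymptotic to $\Gamma(F)/(2\epsilon)$ as $\epsilon\to0$, where $\Gamma(F)$ is a martingale analogue of entropy. For every $\{0,1\}$-valued class, $\Gamma(F)=\ln|F|$. A class that is not totally bounded in the supremum norm admits no such guarantee for any $\epsilon$.

In contrast, for linear functions with coefficients in the unit ball of a Hilbert space, on any bounded domain, this feedback is within a universal constant factor as useful as the labels. We determine the optimal regret to within such a factor for every given number of trials and bound on $L$. We do the same for $\ell_1$-bounded coefficients and $\ell_\infty$-bounded inputs when the number of trials is unlimited. Our algorithms are not computationally efficient.

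## 1 Introduction

In each trial $t$ of on-line prediction, a learner sees a point $x_t$, predicts $\hat y_t$, and is charged $|\hat y_t-y_t|$. In the standard model it is then shown $y_t$. With *directional feedback* [3], it learns only on which side of $\hat y_t$ the label lies. Its *regret* is its total loss minus the total loss $L$ of the best function in a class $F$.

Long [14] proved optimal regret bounds for $m$ trials for two classes of linear functions on $\mathbf R^d$: $\sqrt m$ for $\mathrm{LIN}(2,2,d)$, and $O(\sqrt{m\ln d})$ for $\mathrm{LIN}(\infty,1,d)$. He observed that his algorithms need only directional feedback. He also pointed out that the characterization of this feedback for a generic class, due to Auer, Long, Maass and Woeginger [1], assumes that $L=0$. We give a characterization for noisy data.

When regret is measured in terms of $m$ alone, signs suffice for a general reason: the loss can be replaced by its tangent (see [17]). The question has more content for bounds in terms of $L$, which remain useful on long sequences that are fitted well. For linear functions in the standard model, such bounds go back to Bernstein [4], for $L=0$, and to Klasner and Simon [12].

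With directional feedback, the problem is now often called contextual search. For $\mathrm{LIN}(2,2,d)$, Liu, Paes Leme and Schneider [13] obtained a loss of $O(d\ln d)$ when $L=0$. They also gave noise-free bounds for classes with small supremum-norm covers. Paes Leme, Podimata and Schneider [16] obtained a loss of $O(L+d\ln m)$. Recently Sakaue [18] obtained the optimal regret $O(\sqrt d+d^{1/4}\sqrt L)$, in polynomial time and without knowing $L$. His upper bound extends to any compact convex set of coefficient vectors in $\mathbf R^d$. He shows that it is tight for several such sets when the inputs range over the Euclidean ball.

Our first result concerns an arbitrary pointwise bounded class. Let $\mathrm{opt}(F,\epsilon)$ be the least $B$ for which a deterministic learner with directional feedback can keep its loss below $(1+\epsilon)L+B$ on all sequences. We define a parameter $\Gamma(F)\in[0,\infty]$ and prove that

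$$\lim_{\epsilon\to0}\,2\epsilon\cdot\mathrm{opt}(F,\epsilon)=\Gamma(F). \tag{1}$$

We also show that one algorithm can have regret $O(1+\sqrt L)$ on all sequences if and only if $\Gamma(F)$ is finite, and that the best coefficient of $\sqrt L$ is of order $\sqrt{\Gamma(F)}$.

For every class of $\{0,1\}$-valued functions and every $0<\epsilon\le1/2$, we show that

$$\frac{\ln|F|}{2\epsilon(1+4\epsilon^2)}\le\mathrm{opt}(F,\epsilon)\le\frac{(1+\epsilon)^2\ln|F|}{2\epsilon}. \tag{2}$$

Thus, to leading order, no structure in such a class helps: the learner can do no better than if the functions were unrelated experts [10]. In the standard model with binary labels, the corresponding quantity is instead governed by the Littlestone dimension [8]. More generally, we show that if $\mathrm{opt}(F,\epsilon)$ is finite for even one $\epsilon$, however large, then $F$ is totally bounded in the supremum norm.

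For example, let $F$ consist of the indicator functions of single integers. In the standard model, repeating the last label seen at the same point (or $0$ if there is none) gives a loss of at most $2L+1$. With directional feedback and no noise, predicting $2^{-t}$ until this is too low gives a loss of at most $2$. With directional feedback and noise, no bound of the form $aL+B$ is possible.

Balls in Hilbert space behave quite differently. Let $X$ be any bounded subset of a Hilbert space, and let $\mathrm{LIN}(X)$ be the class of maps $x\mapsto c\cdot x$ on $X$ with $\|c\|\le1$. This covers the unit ball of every reproducing kernel Hilbert space with a bounded kernel. Put

$$T_k=\sup_{x_1,\dots,x_k\in X}\Big(\sum_{i=1}^k\mathrm{dist}\big(x_i,\mathrm{span}(x_1,\dots,x_{i-1})\big)^2\Big)^{1/2}.$$

We prove that, for learners given $m$ and a bound $L\le mT_1$ on the best loss, the optimal regret is within a universal constant factor of

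$$\min_{1\le k\le m}\Big(\sqrt{T_kL}+T_k\sqrt{m/k}\Big), \tag{3}$$

*both* with directional feedback and in the standard model. Up to constants, this contains the rates of Long, Bernstein and Sakaue for the Euclidean ball. It also applies to domains of arbitrary shape and dimension.

For $\mathrm{LIN}(\infty,1,d)$ with no limit on $m$, we show that the optimal regret in both models is of order $\sqrt d+d^{1/4}\sqrt L$. Applying [18] directly gives this bound with $\sqrt d\ln d$ in place of $\sqrt d$.

Building a potential function from an extremal problem for martingales is a known method [19, 9]. Here we identify an extremal problem that gives the exact constant in (1), and we evaluate it. Our algorithms use the solution of this problem as an oracle, so for $\mathrm{LIN}(2,2,d)$ the algorithms of [14] and [18] remain the practical ones. The convergence in (1) is not claimed to be uniform in $F$. The bounds (2) and (3) are uniform.

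## 2 Definitions

Throughout, $F$ is a nonempty set of real functions on a set $X$, and $\{f(x):f\in F\}$ is bounded for each $x$. Algorithms are deterministic. We write $C$ for a universal constant, which may change between uses, and $\asymp$ for equality up to universal constant factors.

In the directional model, the algorithm receives a sign $\sigma_t\in\{-1,1\}$ with $\sigma_t(y_t-\hat y_t)\ge0$ after predicting. Either sign may be given in a tie. Predictions and labels are real. If $F$ takes values in $[-1,1]$, our proofs are unaffected by restricting them to $[-1,1]$, as in [14].

Let $L_A=\sum_t|\hat y_t-y_t|$ and $L_f=\sum_t|f(x_t)-y_t|$. For $\epsilon>0$, define $\mathrm{opt}(F,\epsilon)$ to be the infimum of those $B$ for which some directional algorithm $A$ satisfies

$$L_A\le(1+\epsilon)L_f+B \tag{4}$$

for all finite sequences and all $f\in F$.

Define $R_{\rm dir}(F,m,L)$ to be the infimum, over directional algorithms, of the supremum of $L_A-L_f$ over sequences of at most $m$ trials and $f\in F$ with $L_f\le L$. We allow $m=\infty$. Define $R_{\rm stand}(F,m,L)$ in the same way for the standard model. Clearly $R_{\rm stand}\le R_{\rm dir}$.

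The class $\mathrm{LIN}(p,q,d)$ consists of the maps $x\mapsto c\cdot x$ on the unit $\ell_p$ ball of $\mathbf R^d$ with $\|c\|_q\le1$.

An *experiment* for $F$ consists of

- a random function $f\in F$ on a finite probability space,
- a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ with $\mathcal F_0$ trivial, and
- random points $x_1,\dots,x_n\in X$, where $x_t$ is $\mathcal F_{t-1}$-measurable.

Write $\mathbf E_t$ for conditional expectation given $\mathcal F_t$, and put

$$\Delta_t(x)=\mathbf E_tf(x)-\mathbf E_{t-1}f(x),\qquad \delta_t=\mathbf E_{t-1}|\Delta_t(x_t)|,\qquad D_t=\mathbf E_{t-1}\big|f(x_t)-\mathbf E_{t-1}f(x_t)\big|.$$

So $D_t$ is the current uncertainty about $f(x_t)$, and $\delta_t$ is how far the next observation moves its mean. For $\theta\ge0$, the *$\theta$-value* of the experiment is

$$\mathbf E\sum_{t=1}^n\frac{\delta_t^2}{\delta_t+D_t+\theta},$$

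where $0/0=0$. Let $\Gamma_\theta(F)$ be the supremum of this value over all experiments, and let $\Gamma(F)=\Gamma_0(F)$.

The letter $\mu$ always denotes a finitely supported distribution on $F$, and $D(\mu,x)=\mathbf E_\mu|f(x)-\mathbf E_\mu f(x)|$.

## 3 Learning a generic class

Put $\phi(u)=(1+\epsilon/2)u-(\epsilon/2)|u|$. Thus $\phi(u)=u$ for $u\ge0$, and $\phi(u)=(1+\epsilon)u$ for $u<0$. A *history* $h$ is a finite sequence of pairs $(x_t,\sigma_t)$. Together with an algorithm, it determines the predictions, and hence the *gain*

$$G_h(f)=\sum_t\phi\big(\sigma_t(f(x_t)-\hat y_t)\big).$$

**Lemma 1** *For a given algorithm, history and $f$, the maximum of $L_A-(1+\epsilon)L_f$ over labels consistent with the history is $G_h(f)$. In particular, (4) holds if and only if $G_h(f)\le B$ for all $h$ and $f$.*

**Proof:** Let $u=\sigma_t(f(x_t)-\hat y_t)$ and $v=\sigma_t(y_t-\hat y_t)\ge0$. Trial $t$ contributes $v-(1+\epsilon)|v-u|$. This is largest at $v=\max(u,0)$, where it equals $\phi(u)$. □

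Choose $\epsilon>0$ and $\theta\ge0$ with $\Gamma_\theta(F)<\infty$. Let $H(\mu)$ be the supremum of the $\theta$-values of experiments in which $f$ has distribution $\mu$. For bounded $G:F\to\mathbf R$, put

$$\Phi(G)=\sup_\mu\big(\mathbf E_\mu G+\lambda H(\mu)\big),\qquad\lambda=\frac{(1+\epsilon)^2}{2\epsilon}.$$

Algorithm $A_{\epsilon,\theta}$ maintains a function $G$, initially $0$. Given $x$, it considers the two possible updates

$$G^\sigma(f)=G(f)+\phi\big(\sigma(f(x)-\hat y)\big)-\epsilon\theta/2,\qquad\sigma=\pm1,$$

and predicts a value $\hat y\in[\inf_ff(x),\sup_ff(x)]$ for which $\Phi(G^+)=\Phi(G^-)$. Such a value exists, since $\Phi(G^+)-\Phi(G^-)$ is continuous in $\hat y$, nonnegative at the left endpoint and nonpositive at the right endpoint. On receiving $\sigma$, the algorithm replaces $G$ by $G^\sigma$.

**Theorem 2** *On any $m$ trials and for any $f\in F$, Algorithm $A_{\epsilon,\theta}$ satisfies*

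$$L_A\le(1+\epsilon)L_f+\frac{\epsilon\theta m}2+\frac{(1+\epsilon)^2}{2\epsilon}\Gamma_\theta(F). \tag{5}$$

*Furthermore, (1) holds for every $F$, whether or not $\Gamma(F)$ is finite.*

Optimizing over $\epsilon$ in (5) gives

$$R_{\rm dir}(F,m,L)\le2\Gamma_\theta(F)+\sqrt{\Gamma_\theta(F)(2L+\theta m)}, \tag{6}$$

where $\theta m$ is read as $0$ if $\theta=0$.

The first lemma shows that the potential never increases.

**Lemma 3** *With the prediction of $A_{\epsilon,\theta}$, we have $\Phi(G^\sigma)\le\Phi(G)$ for both signs.*

**Proof:** Let $\Phi'$ be the common value of $\Phi(G^\pm)$. Fix $\gamma>0$, and choose $\mu_\pm$ attaining $\Phi(G^\pm)$ to within $\gamma$. Put $g=f(x)-\hat y$, $a=\mathbf E_{\mu_+}g$ and $b=-\mathbf E_{\mu_-}g$. Since $\phi(u)\le u$, if $a\le0$ or $b\le0$ then $\Phi'\le\Phi(G)+\gamma$.

Otherwise, let $p=b/(a+b)$, $q=1-p$ and $\mu=p\mu_++q\mu_-$. Then $\mathbf E_\mu g=0$. Put $\delta=pa+qb$ and $D=\mathbf E_\mu|g|=D(\mu,x)$. An experiment for $\mu$ may begin by using the point $x$ and revealing from which of $\mu_\pm$ the function was drawn. It may then continue with any experiment for that distribution. Hence

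$$H(\mu)\ge pH(\mu_+)+qH(\mu_-)+\frac{\delta^2}{\delta+D+\theta}.$$

On the other hand, by the arithmetic-geometric mean inequality,

$$p\,\mathbf E_{\mu_+}\phi(g)+q\,\mathbf E_{\mu_-}\phi(-g)-\frac{\epsilon\theta}2=(1+\epsilon)\delta-\frac\epsilon2(\delta+D+\theta)\le\frac{\lambda\delta^2}{\delta+D+\theta}.$$

Averaging the inequalities $\Phi'-\gamma\le\mathbf E_{\mu_\pm}G^\pm+\lambda H(\mu_\pm)$ with weights $p$ and $q$ therefore gives $\Phi'-\gamma\le\mathbf E_\mu G+\lambda H(\mu)\le\Phi(G)$. Let $\gamma\to0$. □

For the lower bound, take any algorithm satisfying (4), and define

$$J(\mu)=B-\sup_h\mathbf E_\mu G_h .$$

The function $J$ is concave. By Lemma 1, and by considering the empty history, $0\le J\le B$. The next lemma quantifies its concavity.

**Lemma 4** *Suppose that $\mu=(\mu_++\mu_-)/2$ and $\mathbf E_{\mu_\pm}f(x)=\mathbf E_\mu f(x)\pm\delta$. Then*

$$J(\mu)-\frac{J(\mu_+)+J(\mu_-)}2\ge\Big(1+\frac\epsilon2\Big)\Big(\delta-\frac\epsilon2D(\mu,x)\Big).$$

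**Proof:** Choose $h$ attaining the supremum in $J(\mu)$ to within $\gamma$. Let $\hat y$ be the prediction on $x$ after $h$, and let $g=f(x)-\hat y$. Appending either $(x,1)$ or $(x,-1)$ to $h$ increases $\mathbf E_\mu G_h$ by at most $\gamma$. Thus

$$(1+\epsilon/2)|\mathbf E_\mu g|-(\epsilon/2)\mathbf E_\mu|g|\le\gamma .$$

Since $|\mathbf E_\mu g|\ge\mathbf E_\mu|g|-D(\mu,x)$, it follows that $\mathbf E_\mu|g|\le(1+\epsilon/2)D(\mu,x)+\gamma$.

Now bound $J(\mu_\pm)$ using the history $h$ followed by $(x,\pm1)$. This gives

$$\frac{J(\mu_+)+J(\mu_-)}2\le J(\mu)+\gamma-(1+\epsilon/2)\delta+(\epsilon/2)\mathbf E_\mu|g| .$$

Substitute the bound on $\mathbf E_\mu|g|$ and let $\gamma\to0$. □

Lemma 4 is most effective for steps with $\delta$ close to $\epsilon D(\mu,x)$. We now assemble such steps into an arbitrary one.

**Lemma 5** *Fix $x$, $p\in(0,1)$, and $\mu_0,\mu_1$ with $s=\mathbf E_{\mu_1}f(x)-\mathbf E_{\mu_0}f(x)>0$. Let $q=1-p$, $\mu=q\mu_0+p\mu_1$, $\delta=2pqs$ and $D=D(\mu,x)$. As $\epsilon\to0$, uniformly over algorithms and values of $B$ satisfying (4),*

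$$\epsilon\big(J(\mu)-qJ(\mu_0)-pJ(\mu_1)\big)\ge\frac{\delta^2}{2(\delta+D)}-o(1).$$

**Proof:** For $z\in[0,1]$, let $\mu_z=(1-z)\mu_0+z\mu_1$ and

$$\psi(z)=J(\mu_z)-(1-z)J(\mu_0)-zJ(\mu_1).$$

The function $\psi$ is nonnegative. It is continuous, being a bounded infimum of affine functions on an interval. Put

$$\ell(z)=\mathbf E_{\mu_z}|f(x)-\mathbf E_\mu f(x)|+(1-z)ps+zqs .$$

This function is affine and positive, and $\ell(p)=D+\delta$. The means of $f(x)$ under $\mu_z$ and $\mu$ differ by $|z-p|s\le(1-z)ps+zqs$, so $D(\mu_z,x)\le\ell(z)$.

Let $r=\epsilon\ell(z)/s$. Whenever $z\pm r\in[0,1]$, Lemma 4 gives

$$\psi(z)-\frac{\psi(z+r)+\psi(z-r)}2\ge\frac{\epsilon\ell(z)}2 .$$

Let $\chi$ solve $\chi''=-s^2/\ell$ with $\chi(0)=\chi(1)=0$. By Taylor's theorem, the same difference for $\chi$ is $(1+O(\epsilon))\epsilon^2\ell(z)/2$, uniformly in $z$.

Fix $\xi\in(0,1)$. For small $\epsilon$, the function $\epsilon\psi-\xi\chi$ strictly exceeds its average at $z\pm r$ whenever both points lie in $[0,1]$. Its minimum is therefore attained within $O(\epsilon)$ of an endpoint, where the function is at least $-O(\epsilon)$. Hence

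$$\epsilon\psi(p)\ge\xi\chi(p)-O(\epsilon).$$

It remains to show that $\chi(p)\ge2s^2p^2q^2/\ell(p)$, since this equals $\delta^2/(2(\delta+D))$. If $\ell$ is constant, then $\chi(p)=s^2pq/(2\ell)$, and $4pq\le1$ suffices.

Otherwise put $\kappa=\ell(1)-\ell(0)$. Then $\chi$ differs from $-s^2\ell\ln\ell/\kappa^2$ by an affine function. With $p'=p\ell(1)/\ell(p)$, this gives

$$\chi(p)=\frac{s^2\ell(p)}{\kappa^2}\Big(p'\ln\frac{p'}p+(1-p')\ln\frac{1-p'}q\Big)\ge\frac{2s^2\ell(p)}{\kappa^2}(p'-p)^2,$$

by Pinsker's inequality. Since $p'-p=pq\kappa/\ell(p)$, the required bound follows. Finally, let $\xi\to1$. □

**Proof (of Theorem 2):** We have $\Phi(0)=\lambda\Gamma_\theta(F)$ and $\Phi(G)\ge\sup_fG(f)$. Lemmas 3 and 1 now give (5). Taking $\theta=0$ proves the upper bound in (1).

For the lower bound, fix an experiment, and let $\nu_t$ be the conditional distribution of $f$ given $\mathcal F_t$. By concavity, $J(\nu_{t-1})-\mathbf E_{t-1}J(\nu_t)\ge0$.

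On an atom of $\mathcal F_{t-1}$ with $\delta_t>0$, let $\mu_1$ and $\mu_0$ be the distributions of $f$ conditioned further on $\Delta_t(x_t)>0$ and on $\Delta_t(x_t)\le0$. Let $p$ be the conditional probability of the first event. In the notation of Lemma 5, $\delta=\delta_t$ and $D=D_t$. By concavity, $\mathbf E_{t-1}J(\nu_t)\le qJ(\mu_0)+pJ(\mu_1)$.

Apply Lemma 5 at each of these finitely many atoms, and telescope:

$$2\epsilon B\ge2\epsilon\big(J(\nu_0)-\mathbf EJ(\nu_n)\big)\ge\mathbf E\sum_t\frac{\delta_t^2}{\delta_t+D_t}-o(1).$$

The error term does not depend on the algorithm, and the experiment was arbitrary. □

Next we remove the need to choose $\epsilon$.

**Theorem 6** *If $\Gamma=\Gamma(F)$ is finite, one directional algorithm satisfies $L_A-L_f\le C(\Gamma+\sqrt{\Gamma L_f})$ for all sequences and all $f\in F$. Conversely, if a directional algorithm always satisfies $L_A-L_f\le a\sqrt{L_f}+b$, with $a,b\ge0$, then $a^2\ge2\Gamma$.*

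The algorithm chains together two-expert mixtures that have bounded regret to one of their experts, as in [7]. The idea of altering the signal given to the base learners, so as to cancel the mixing error, is from Sakaue [18].

**Proof:** For the converse, $a\sqrt{L_f}\le\epsilon L_f+a^2/(4\epsilon)$, and we apply (1).

For the first claim, assume $\Gamma>0$, since otherwise $F$ has one element. Revealing which of two equally likely functions is $f$ shows that $|f(x)-f'(x)|\le4\Gamma$ for all $f,f'\in F$ and all $x$.

Since $\Phi$ is convex, Lemma 3 continues to hold if $A_{\epsilon,0}$ is given any signal $z\in[-1,1]$ and adds $(1+\epsilon/2)zg-(\epsilon/2)|g|$ to $G$, where $g=f(x)-\hat y$. With $\eta=\epsilon/(2+\epsilon)$, it then guarantees

$$\sum_t(z_tg_t-\eta|g_t|)\le(1+\eta)^2\Gamma/(4\eta)\le\Gamma/\eta .$$

For each $k\ge1$, run a copy with $\eta_k=5^{-k}$. Call its prediction $\hat y^k$; we omit trial indices from now on. Define

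$$p^k=w^k\hat y^k+(1-w^k)p^{k+1},$$

and predict $\hat y=p^1$. Here $w^k=1/(1+e^{-\beta_kV^k})$, where $\beta_k=\eta_k/(16\Gamma)$ and $V^k$ is the sum, over earlier trials, of

$$v^k=\sigma e^k-2\eta_k|e^k|,\qquad e^k=\hat y^k-p^{k+1}.$$

In each trial $w^k\to1/2$ as $k\to\infty$. So $p^k$ is well defined as a convex combination of $\hat y^k,\hat y^{k+1},\dots$, and $|e^k|\le4\Gamma$.

Copy $k$ is given the signal $z=(\sigma+5\eta_k\,\mathrm{sign}(\hat y-\hat y^k))/2$. With $g=f(x)-\hat y$, its guarantee and the triangle inequality imply

$$\sum\sigma(f(x)-\hat y^k)\le2\Gamma/\eta_k+7\eta_k\sum|g|-3\eta_k\sum|\hat y-\hat y^k|. \tag{7}$$

For $|y|\le1$ and $w\in[0,1]$, we have $\ln(1-w+we^y)\le wy+w(1-w)y^2$. Apply this to the increments of $\ln(1+e^{\beta_kV^k})$. Since $\beta_k(v^k)^2\le\eta_k|e^k|$, we get

$$\max\Big(0,\sum v^k\Big)\le\sum w^kv^k+\eta_k\sum w^k(1-w^k)|e^k|+12\Gamma/\eta_k .$$

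Now $p^k-p^{k+1}=w^ke^k$ and $\hat y^k-p^k=(1-w^k)e^k$. The two terms of the maximum therefore give, respectively,

$$\sum\sigma(p^{k+1}-p^k)\le12\Gamma/\eta_k-\eta_k\sum|p^{k+1}-p^k|, \tag{8}$$

$$\sum\sigma(\hat y^k-p^k)\le12\Gamma/\eta_k+3\eta_k\sum|\hat y^k-p^k|. \tag{9}$$

Add (7) and (9) for index $k$ to (8) for all indices $j<k$. The negative terms absorb the last term of (9), because $|\hat y^k-p^k|\le|\hat y^k-\hat y|+\sum_{j<k}|p^{j+1}-p^j|$ and $3\eta_k\le\eta_j$. Thus $U=\sum\sigma g$ satisfies

$$U\le7\eta_k\sum|g|+17\Gamma/\eta_k .$$

As in Lemma 1, $L_A-L_f\le U$ and $\sum|g|\le U+2L_f$. Hence $U\le C(\eta_kL_f+\Gamma/\eta_k)$ for every $k\ge2$. Choosing the best $k$ completes the proof. □

## 4 Learning $\{0,1\}$-valued functions

In this section the functions in $F$ take values in $\{0,1\}$, while predictions and labels remain real. We read $\ln|F|$ as $\infty$ if $F$ is infinite.

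**Theorem 7** *For every such $F$, we have $\Gamma(F)=\ln|F|$, and (2) holds for $0<\epsilon\le1/2$.*

**Proof:** Consider an experiment, and condition on an atom of $\mathcal F_{t-1}$. Let $\pi$ be the probability that $f(x_t)=1$, and suppose that $0<\pi<1$, since otherwise $\delta_t=0$. Let $v$ be the total variation distance between the distributions of the next atom given $f(x_t)=0$ and given $f(x_t)=1$. Then $D_t=2\pi(1-\pi)$ and $\delta_t=2\pi(1-\pi)v$.

By Pinsker's inequality, the mutual information between $f(x_t)$ and the next atom is at least

$$2\pi(1-\pi)^2v^2+2(1-\pi)\pi^2v^2=\delta_t^2/D_t .$$

By the chain rule, the $0$-value of the experiment is at most the entropy of $f$. So $\Gamma(F)\le\ln|F|$, and Theorem 2 gives the upper bound in (2).

For the lower bound, take an algorithm satisfying (4). Draw $f$ uniformly from a finite set $F'\subseteq F$. Let $x_1,x_2,\dots$ cycle through a finite set of points that distinguishes the members of $F'$. With $\pi_t=\mathbf E_{t-1}f(x_t)$, observe in step $t$ a sign that equals $1$ with probability

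$$\frac{1+2\epsilon(f(x_t)-\pi_t)}2 .$$

Given the earlier signs, this sign is fair, and it moves the mean of $f(x_t)$ by $\pm2\epsilon\pi_t(1-\pi_t)$. By Lemma 4, the value of $J$ at the conditional distribution of $f$ falls in expectation by at least $\epsilon\pi_t(1-\pi_t)$. Hence

$$B\ge\epsilon\sum_{t\ge1}\mathbf E\,\pi_t(1-\pi_t). \tag{10}$$

The expected conditional variance of each $f(x)$ is nonincreasing in time. By (10), it tends to $0$ at each of the chosen points. So the conditional entropy of $f$ tends to $0$, and the signs together carry $\ln|F'|$ nats of information about $f$.

The relative entropy of a coin of bias $(1+b)/2$ from a fair coin is at most $b^2(1+b^2)/2$. Thus step $t$ carries at most $2\epsilon^2(1+4\epsilon^2)\mathbf E\,\pi_t(1-\pi_t)$ nats. Comparing with (10) gives $\ln|F'|\le2\epsilon(1+4\epsilon^2)B$. This proves the lower bound in (2), and (1) then gives $\Gamma(F)=\ln|F|$. □

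## 5 Total boundedness is necessary

We return to real-valued classes, and now allow $\epsilon$ to be large.

**Theorem 8** *Suppose that a directional algorithm satisfies (4) for some $\epsilon>0$ and finite $B$. Choose $\alpha>0$, and let $b=2+B/\alpha$. Then any subset of $F$ whose members are pairwise more than $\alpha$ apart in the supremum norm has at most $\exp\big(((1+\epsilon)b)^{Cb}\big)$ elements.*

By scaling, assume $\alpha=1$. Put

$$a=1+\epsilon,\qquad K=\lfloor4B\rfloor+1,\qquad M=\lceil13aK\rceil,\qquad n=M^K,\qquad\zeta=\frac1{32an}.$$

The following lemma rules out a large family that resembles the indicators of single points.

**Lemma 9** *There do not exist $f_1,\dots,f_n\in F$, points $x_1,\dots,x_n$ and reals $s_1,\dots,s_n$ such that $|f_i(x_i)-s_i|\ge1/2$ for all $i$, and $|f_j(x_i)-s_i|\le\zeta$ for all $j\ne i$.*

**Proof:** Suppose they exist. We construct a history in $K$ stages. Let $n_k=M^{K-k}$. After stage $k$ there will be $n_k$ *survivors*, each with gain at least $k/4$. Initially all $n$ functions survive.

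In stage $k$, put $\tau=1/(16an_k)$, so that $\zeta\le\tau/2$. Go through the survivors one at a time. For $f_i$, present $x_i$, and let $\kappa=\mathrm{sign}(f_i(x_i)-s_i)$.

- If $\kappa(\hat y-s_i)<\tau$, answer $\kappa$ and *promote* $f_i$. Its gain rises by at least $7/16$. The gain of each other $f_j$ falls by at most $a(\tau+\zeta)\le1/(8n_k)$.
- Otherwise answer $-\kappa$ and *discard* $f_i$. The gain of each other $f_j$ rises by at least $\tau/2$.

The stage ends after $n_k$ promotions, and the promoted functions are the new survivors. Each has gained at least $7/16-1/8>1/4$ during the stage.

If the stage failed to end, then at least $(M-1)n_k$ discards would precede the turn of the last survivor. Just before that turn, its gain would be at least

$$\frac{M-1}{32a}-\frac18\ge\frac K4>B,$$

contradicting Lemma 1. So all $K$ stages end. But then the final survivor has gain at least $K/4>B$, which is again a contradiction. □

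**Proof (of Theorem 8):** Let $r=3n+1$, $\rho=1/(2r^3)$ and $N=\lfloor2B/\zeta\rfloor+1$. Suppose that there is a finite separated set $S_0\subseteq F$ with $|S_0|\ge2r^2\rho^{-N}$. This number is at most $\exp((ab)^{Cb})$, so it suffices to reach a contradiction.

Call $S\subseteq S_0$ *split* if, for some $x$ and $y$, at least $\rho|S|$ of its members have $f(x)\le y$ and at least $\rho|S|$ have $f(x)\ge y+\zeta$. Given a split set, present $x$. If $\hat y\le y+\zeta/2$, answer $1$ and keep the upper group. Otherwise answer $-1$ and keep the lower group. Every function kept gains at least $\zeta/2$. Starting from $S_0$, this cannot be done $N$ times in succession, by Lemma 1. Hence some $S$ with $|S|\ge2r^2$ is not split.

Let $s(x)$ be a median of $f(x)$ over $f\in S$. Call $f$ *exceptional at $x$* if $|f(x)-s(x)|\ge\zeta$. Since $S$ is not split, fewer than $2\rho|S|$ members are exceptional at any point.

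For each pair of distinct members of $S$, fix a *witness* at which they differ by more than $1$. Draw $r$ members of $S$ independently and uniformly. The probability of a repetition is at most $1/4$. The probability that some drawn function is exceptional at the witness of two others is at most $r^3\rho=1/2$. Fix a draw for which neither event occurs.

At the witness of any pair, one of the two functions is more than $1/2$ from the median. So at least $3n$ of the drawn functions have a point at which they are this far from the median, and at which at most one other drawn function is exceptional. Direct an edge from each of them to that other function, if there is one. A graph of out-degree at most one is $3$-colorable, so $n$ of these functions span no edge. They contradict Lemma 9. □

## 6 Learning $\mathrm{LIN}(X)$

Let $X$ be a bounded subset of a real Hilbert space that contains a nonzero vector. Define $\mathrm{LIN}(X)$ and $T_k$ as in the introduction.

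The sequence $T_k$ is nondecreasing. Deleting the point whose distance is smallest does not decrease the other distances, so $T_k^2/k$ is nonincreasing.

**Theorem 10** *For all $m\ge1$ and $0\le L\le mT_1$,*

$$R_{\rm stand}(\mathrm{LIN}(X),m,L)\asymp R_{\rm dir}(\mathrm{LIN}(X),m,L)\asymp\min_{1\le k\le m}\Big(\sqrt{T_kL}+T_k\sqrt{m/k}\Big).$$

For $L>mT_1$, both quantities are of order $T_1\sqrt m$, by the case $L=mT_1$ and Theorem 6 of [14].

We will use Burkholder's weak-type inequality [5]. If $M_0=0,M_1,\dots,M_n$ is a real martingale and $s>0$, then

$$\Pr\Big(\sum_t(M_t-M_{t-1})^2>s^2\Big)\le\frac{3\,\mathbf E|M_n|}s. \tag{11}$$

It lets us replace the value of an experiment by a quantity that can be bounded one sample path at a time.

**Lemma 11** *In an experiment for any class, let $S_t=\big(\sum_{s\ge t}\Delta_s(x_t)^2\big)^{1/2}$. The $\theta$-value of the experiment is at most*

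$$14\,\mathbf E\sum_t\frac{\Delta_t(x_t)^2}{S_t+\theta}.$$

**Proof:** Write $\Delta=\Delta_t(x_t)$ and $D'=\mathbf E_t|f(x_t)-\mathbf E_tf(x_t)|$. Apply (11), conditionally on $\mathcal F_t$, to the increments $\Delta_s(x_t)$ with $s>t$. With conditional probability at least $1/2$, we get $S_t\le|\Delta|+6D'$.

Also $\mathbf E_{t-1}D'\le D_t+\delta_t$. By the Cauchy-Schwarz inequality,

$$\mathbf E_{t-1}\frac{\Delta^2}{S_t+\theta}\ge\frac12\,\mathbf E_{t-1}\frac{\Delta^2}{|\Delta|+6D'+\theta}\ge\frac{\delta_t^2}{2(7\delta_t+6D_t+\theta)}.$$

Sum over $t$ and take expectations. □

For linear functions with random coefficient vector $c$, put $v_t=\mathbf E_tc-\mathbf E_{t-1}c$, so that $\Delta_t(x)=v_t\cdot x$. The next lemma is the usual determinant argument (see [2]), run backwards in time. It concerns a single sample path in a finite-dimensional space.

**Lemma 12** *Let $I$ be a set of indices, and let $Q$ be positive definite. Suppose that $S_t\le2\alpha$ and $x_t^\top Qx_t\le3\alpha^2$ for all $t\in I$. Then, with $R=\sum_{t\in I}v_tv_t^\top$,*

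$$\sum_{t\in I}(v_t\cdot x_t)^2\le7\alpha^2\ln\frac{\det(Q+R)}{\det Q}.$$

**Proof:** For $t\in I$, let $A_t=Q+\sum_{s\in I,\,s\ge t}v_sv_s^\top$. Then $x_t^\top A_tx_t\le7\alpha^2$, so $(v_t\cdot x_t)^2\le7\alpha^2v_t^\top A_t^{-1}v_t$. Moreover,

$$v_t^\top A_t^{-1}v_t=1-\frac{\det(A_t-v_tv_t^\top)}{\det A_t}\le\ln\frac{\det A_t}{\det(A_t-v_tv_t^\top)},$$

and these logarithms telescope. □

**Lemma 13** *If $\theta=T_k/k$, then $\Gamma_\theta(\mathrm{LIN}(X))\le546\,T_k$.*

**Proof:** Fix an experiment, and write $T=T_k$. The experiment uses a finite set $X_0\subseteq X$, and we may project $c$ onto its span.

Choose points of $X_0$ greedily, each as far as possible from the span of the earlier ones, until they span $X_0$. Let $r_1\ge r_2\ge\dots>0$ be the successive distances, and use coordinates in the corresponding Gram-Schmidt basis. Then

$$\sum_{i\le k}r_i^2\le T^2,\qquad r_i^2\le T^2/k\ \ \text{for } i>k,\qquad\sum_{j\ge i}x(j)^2\le r_i^2\ \ \text{for } x\in X_0, \tag{12}$$

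where $x(j)$ is the $j$th coordinate of $x$.

Fix a sample path. For each $\alpha\in\{\theta,2\theta,4\theta,\dots\}$, let $I_\alpha=\{t:\alpha\le S_t+\theta<2\alpha\}$, and let $R_\alpha=\sum_{t\in I_\alpha}v_tv_t^\top$. Put $\tau=\sqrt{\alpha T}$, and let $Q$ be diagonal with entries

$$Q_{ii}=\frac{\alpha^2\tau}{\max(r_i,\tau)^3}.$$

For $x\in X_0$, the last inequality in (12) gives

$$x^\top Qx=3\alpha^2\tau\int_\tau^\infty s^{-4}\sum_{i:\,r_i\le s}x(i)^2\,ds\le3\alpha^2\tau\int_\tau^\infty s^{-2}\,ds=3\alpha^2 .$$

Every $Q_{ii}$ is at most $\alpha/T$. Replacing $Q$ by $\alpha/T$ times the identity in the numerator, we obtain

$$\ln\frac{\det(Q+R_\alpha)}{\det Q}\le\frac T\alpha\,\mathrm{tr}\,R_\alpha+\frac32\sum_i\ln_+\frac{r_i^2}{\alpha T},$$

where $\ln_+=\max(\ln,0)$. Since $\alpha T\ge T^2/k$, only indices $i\le k$ contribute. By Lemma 12,

$$\sum_{t\in I_\alpha}\frac{(v_t\cdot x_t)^2}{S_t+\theta}\le7T\,\mathrm{tr}\,R_\alpha+\frac{21}2\sum_{i\le k}\alpha\ln_+\frac{r_i^2}{\alpha T}.$$

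Now sum over $\alpha$. For each $i$,

$$\sum_\alpha\alpha\ln_+\frac{r_i^2}{\alpha T}\le\frac{r_i^2}T\sum_{l\ge0}2^{-l}(l+1)\ln2\le\frac{3r_i^2}T .$$

The total is therefore at most $7T\sum_t\|v_t\|^2+32T$. Martingale increments are orthogonal, so $\mathbf E\sum_t\|v_t\|^2\le\mathbf E\|c\|^2\le1$. Lemma 11 completes the proof. □

The lower bound applies Cover's random-label argument [6] along each Gram-Schmidt direction.

**Lemma 14** *For $1\le k\le m\le\infty$, with $k$ finite, and $L\ge0$,*

$$R_{\rm stand}(\mathrm{LIN}(X),m,L)\ge\frac16\min\Big(T_k\sqrt{m/k},\ \sqrt{T_k^2+T_kL}\Big).$$

**Proof:** Choose at most $k$ points $x_i\in X$ whose successive distances $r_i$ are positive and satisfy $T:=(\sum_ir_i^2)^{1/2}\ge T_k/2$. Let $e_i$ be their Gram-Schmidt basis. Let $n$ be the largest odd integer not exceeding $\min(m/k,\,1+L/T_k)$. It is at least a third of this minimum.

We build $c=\sum_ic_ie_i$ one coordinate at a time. In block $i$, present $x_i$ on $n$ trials, with labels

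$$\sum_{j<i}c_j(e_j\cdot x_i)\pm r_i^2/T,$$

using independent fair signs. Then set $c_i=\pm r_i/T$ according to the majority sign. Note that $\|c\|=1$.

Let $Z_i$ be the sum of the signs in block $i$. The loss of $c$ in this block is $(n-|Z_i|)r_i^2/T$. Since $n$ is odd, the total loss of $c$ is at most $(n-1)T\le L$. Any algorithm has expected loss at least $nr_i^2/T$ in block $i$. So its expected regret is at least $T\,\mathbf E|Z_1|\ge T\sqrt{n/3}$, by Khinchin's inequality. Some choice of the signs achieves this. □

**Proof (of Theorem 10):** Lemma 13 and (6) give the upper bound, since $T_k\le T_k\sqrt{m/k}$ for $k\le m$.

For the lower bound, let $P_k=T_k\sqrt{m/k}$ and $Q_k=\sqrt{T_k^2+T_kL}$. Take the least $k$ with $P_k\le Q_k$; it exists because $P_m\le Q_m$. Lemma 14 gives $R_{\rm stand}\ge P_k/6$, so it suffices to show that $Q_k\le2P_k$.

If $k=1$, this follows from $L\le mT_1$. If $k>1$, then $T_k\le\sqrt2\,T_{k-1}$, and so $Q_k\le\sqrt2\,Q_{k-1}<\sqrt2\,P_{k-1}\le2P_k$. □

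For $\mathrm{LIN}(2,2,d)$, we have $T_k=\sqrt{\min(k,d)}$. The optimal regret is then of order $\min(\sqrt m,\ \sqrt d+d^{1/4}\sqrt L)$.

Next consider the class $F_2$ of [14], consisting of the absolutely continuous $f$ on $[0,1]$ with $f(0)=0$ and $\int f'^2\le1$. It is the unit ball for the kernel $\min(x,x')$. The squared distance in the definition of $T_k$ is at most the distance from $x_i$ to the nearest of $0,x_1,\dots,x_{i-1}$. This exceeds $s$ for at most $1/s$ indices, so $T_k^2\le1+\ln k$. Presenting the dyadic rationals level by level contributes $1/4$ for each level, so $T_k^2\asymp\ln2k$. For $0\le L\le m$, the optimal regret in both models is therefore of order

$$\sqrt{\ln2m}+\sqrt L\,\ln^{1/4}\Big(e+\frac m{1+L}\Big).$$

This joins the noise-free rate $\sqrt{\ln m}$ of [15] to the rate $\sqrt m$ of [14].

## 7 Learning $\mathrm{LIN}(\infty,1,d)$

**Theorem 15** *Let $F=\mathrm{LIN}(\infty,1,d)$. Then $\Gamma(F)\asymp\sqrt d$ and, for all $L\ge0$,*

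$$R_{\rm stand}(F,\infty,L)\asymp R_{\rm dir}(F,\infty,L)\asymp\sqrt d+d^{1/4}\sqrt L .$$

By Theorem 6, the upper bound is attained without knowledge of $L$.

**Proof:** Let $d'$ be the largest power of two not exceeding $d$. Restrict the inputs to the rows of a $d'\times d'$ Hadamard matrix, padded with zeros. Restrict the coefficients to vectors supported on the first $d'$ coordinates with $\|c\|_2\le1/\sqrt{d'}$; these have $\|c\|_1\le1$. The result is a copy of $\mathrm{LIN}(X)$ for an orthonormal set $X$ of size $d'$.

Lemma 14 with $k=d'$ gives the lower bound on the regret. Comparing it with (6) as $L\to\infty$ gives $\Gamma(F)\ge\sqrt d/C$. By (6), it remains to prove that $\Gamma(F)\le C\sqrt d$.

Fix an experiment of length $n$, and define $v_t$ as in Section 6. Put

$$V_i=\Big(\sum_tv_t(i)^2\Big)^{1/2},\qquad Y=\sum_iV_i^{2/3}.$$

Fix a sample path, and ignore the coordinates with $V_i=0$. Let $w_i=V_i^{2/3}/Y$. These weights sum to $1$, so $\sum_iw_ix(i)^2\le1$ for every input $x$.

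For each $\alpha=2^j$ with $j\in\mathbf Z$, apply Lemma 12 to $\{t:\alpha\le S_t<2\alpha\}$ with $Q=\alpha^2\,\mathrm{diag}(w_i)$. Bounding each determinant by the product of its diagonal entries gives

$$\sum_t\frac{(v_t\cdot x_t)^2}{S_t}\le7\sum_i\sum_\alpha\alpha\ln\Big(1+\frac{V_i^2}{\alpha^2w_i}\Big)\le14\pi\sum_i\frac{V_i}{\sqrt{w_i}}=14\pi Y^{3/2}.$$

Here we used $\sum_\alpha\alpha\ln(1+b^2/\alpha^2)\le2\int_0^\infty\ln(1+b^2/s^2)\,ds=2\pi b$. By Lemma 11, it suffices to show that $\mathbf EY^2\le Cd^{2/3}$. We use a stopping argument of Garsia [11].

Let $Y_{s,t}=\sum_i\big(\sum_{s<u\le t}v_u(i)^2\big)^{1/3}$, which is subadditive over adjacent intervals. Since $\|v_t\|_1\le2$, Hölder's inequality gives $Y_{t-1,t}\le2^{2/3}d^{1/3}$.

Put $b_i=\mathbf E_t|\sum_{u>t}v_u(i)|$, so that $\sum_ib_i\le2$. Integrating the conditional form of (11) gives

$$\mathbf E_tY_{t,n}\le\sum_i3(3b_i)^{2/3}\le3\cdot6^{2/3}d^{1/3}.$$

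These two bounds sum to less than $\kappa=12d^{1/3}$. In particular, $\mathbf EY\le\kappa$.

For $y\ge0$, consider the first $t$ with $Y_{0,t}>y$. It exists exactly when $Y>y$, and then $Y-y\le Y_{t-1,t}+Y_{t,n}$. Hence

$$\mathbf E\max(Y-y,0)\le\kappa\Pr(Y>y).$$

Integrating over $y$ gives $\mathbf EY^2\le2\kappa\,\mathbf EY\le2\kappa^2$, as required. □
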